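\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{definit}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\DC}{\mathcal{DC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rc}{\mathcal{R}_{\rm cvx}}
\newcommand{\Ro}{\mathcal{R}_{\rm ord}}
\DeclareMathOperator{\Var}{Var}

\title{Limits of the Dantzig constraint for regression problems with an incoherent sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear model $Y\sim\mathcal{N}(X\beta^*,\sigma^2I_n)$, Alquier and Hebiri proposed to exploit the sparsity of a known transform of $\beta^*\in\R^p$ by minimizing a suitable semi-norm over $\DC(s)=\{\beta:\|X'(Y-X\beta)\|_\infty\le s\}$. We study the best worst-case prediction risk that this approach can reach, when the semi-norm and $s$ do not depend on $Y$ and ties are broken by a convex criterion. Assume that the sparse eigenvalues of order $m$ of the design are bounded above and below, and that the signal ranges over a $k$-dimensional space that is incoherent with the columns. Then every semi-norm and every $s$ give a risk at least of order $\sigma^2\sqrt{mk}/\log p$, against $\sigma^2k$ for least squares. For orthogonal designs, this bound is attained up to logarithmic factors over the signals that are $k$-sparse in a flat orthonormal basis. For orthogonal designs and signals that are constant on $k$ known blocks of equal size, the best risk is equivalent to $2\sqrt2\,\sigma^2\sqrt{pk}/\log(p/k)$ as $p/k\to\infty$. In this last setting, the best risk over all criteria, convex or not, is of order $\sigma^2(pk^2\log(p/k))^{1/3}$.
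\end{abstract}

\section{Introduction}

A regression with many covariates can be estimated accurately when few of them matter, and the LASSO \cite{Tib} and the Dantzig Selector \cite{CT} are two standard tools for this purpose. Often, however, the sparse object is a transform of the parameter, such as its increments or its Fourier coefficients. One must then decide which part of the estimator to adapt.

We work in the model
\[
Y=X\beta^*+\eps,\qquad \eps\sim\mathcal{N}(0,\sigma^2I_n),
\]
where the columns $x_1,\dots,x_p$ of the $n\times p$ matrix $X$ have unit Euclidean norm. We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|_0$ for the number of non-zero coordinates and $\I(\cdot)$ for the indicator function. For $s>0$, let
\[
\DC(s)=\{\beta\in\R^p:\|X'(Y-X\beta)\|_\infty\le s\}.
\]
The Dantzig Selector minimizes $\|\beta\|_1$ on this set, and the LASSO minimizes $\|X\beta\|_2$ on it \cite{OPT}. Under a restricted eigenvalue assumption, both have a prediction error at most of order $\sigma^2\|\beta^*\|_0\log p$ \cite{BRT}.

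Alquier and Hebiri \cite{AH} suggested keeping the set $\DC(s)$ and changing the semi-norm. When $F\beta^*$ is sparse for a known function $F$ of $X'X$, they obtain, under a similar assumption, a bound of order $\sigma^2\|F\beta^*\|_0\log p$ on $(\hat\beta-\beta^*)'G(\hat\beta-\beta^*)$, where $G=X'XF$. This loss changes with $F$. For the prediction loss, which is the one reported in their simulations, three questions remain.\\

\noindent{\bf Question 1} - {\it Fast rates:} Does some semi-norm always give a prediction risk of order $\sigma^2\|F\beta^*\|_0\log p$? The closest lower bounds concern other families of estimators. Slow rates are proved on ill-conditioned designs for all coordinate-separable penalties in \cite{ZWJ}, and ill-conditioned random designs that defeat every preconditioned LASSO are built in \cite{KKMR}. The bounds of \cite{Bel} apply to a given semi-norm penalty, and those of \cite{CM} to permutation-invariant convex penalties with Gaussian designs. We know of no earlier bound that is uniform over all the semi-norms minimized on $\DC(s)$. Theorem \ref{thlow} gives one. It shows that the answer is negative by a power of the dimension, even when $X=I_p$ and the support of $F\beta^*$ is known.\\

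\noindent{\bf Question 2} - {\it Best semi-norm:} What is the best possible risk? Other extensions of the Dantzig Selector change the constraint together with the norm \cite{LL,CCB}, and it is observed in \cite{HLM} that for $X=I_p$ the original constraint only sees the finest scale. Theorems \ref{thsparse} and \ref{thexact} give the cost of keeping it, for orthogonal designs. The best risk is $\sigma^2\sqrt{pk}$ up to logarithms for $k$-sparse signals in a flat basis. For signals that are constant on $k$ known equal blocks, we find the exact asymptotic constant and an optimal semi-norm.\\

\noindent{\bf Question 3} - {\it Non-convex criteria:} One may also minimize a non-convex function on $\DC(s)$, as the Discrete Dantzig Selector does \cite{MR}. Does this remove the obstruction? For orthogonal designs and the same block signals, Theorem \ref{thord} shows that it does so only in part: the exponent of $p$ drops from $1/2$ to exactly $1/3$.\\

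In all these results, the criterion and $s$ may depend on $X$, on $\sigma$ and on the class of signals, but not on $Y$. A data-driven choice of $s$ is not covered. Section \ref{geo} defines the estimators and describes the geometric fact behind the lower bounds. Section \ref{main} states the results, and Section \ref{proofs} contains the proofs.

\section{Some geometry of the constraint}\label{geo}

\begin{definit}
Let $s>0$ and let $\hat\beta$ be a measurable estimator.
\begin{enumerate}
\item It is a \emph{convex rule} if there are convex functions $N_1,\dots,N_r:\R^p\to\R$ such that, for every $Y$, $\hat\beta$ minimizes $(N_1,\dots,N_r)$ on $\DC(s)$ in the lexicographic order, and all the minimizers have the same image by $X$.
\item It is an \emph{ordered rule} if there is a total order on $\R^p$ such that, for every $Y$, $\hat\beta$ is the least element of $\DC(s)$.
\end{enumerate}
\end{definit}

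Here are some examples.
\begin{enumerate}
\item Any semi-norm $N_1$, with ties broken by $N_2(\beta)=\|X\beta\|_2$, gives a convex rule. This covers the family of \cite{AH}. Some convention on ties is needed, since every feasible point minimizes the zero semi-norm.
\item The projection of any fixed vector $b$, with $N_1(\beta)=\|\beta-b\|$ and the same $N_2$, is a convex rule.
\item Minimizing $\|F\beta\|_0$, with ties broken by $\|\beta\|_2$ and then by the coordinates in turn, gives an ordered rule.
\end{enumerate}

The set $\DC(s)$ depends on $Y$ only through its projection on the range of $X$. So we assume from now on that $X$ has rank $n$, and we identify an orthogonal design with $X=I_p$. Then
\[
K=\{r\in\R^n:\|X'r\|_\infty\le s\}
\]
is a polytope that contains the residual $Y-X\hat\beta$. Let $\Gamma$ be the relative interior of the smallest face of $K$ containing this residual, and put $S=(X\hat\beta,\Gamma)$.

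\begin{lm}\label{cell}
For a convex rule, the conditional law of $Y$ given $S$ has a density proportional to $\exp(-\|y-X\beta^*\|_2^2/(2\sigma^2))$ with respect to the Lebesgue measure on the cell $X\hat\beta+\Gamma$ (a point mass if $\Gamma$ is a vertex).
\end{lm}

In other words, the rule retains nothing about the inactive constraints except that they hold. This is an analogue of the spatial Markov property of random convex hulls \cite{BR,LM} and of polyhedral conditioning for the LASSO \cite{LSST}.

It also suggests the rate. Take $X=I_p$ and ignore logarithms. Having $w$ active constraints costs a risk $\sigma^2w$, and retains a fraction $w/p$ of the information on a direction that is spread over all coordinates. With $k$ such directions, one expects a risk $\sigma^2(w+kp/w)\ge2\sigma^2\sqrt{pk}$.

\section{Best risk under the Dantzig constraint}\label{main}

\subsection{Definitions}

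\begin{definit}
For $\Theta\subset\R^p$, we put
\[
\Rc(\Theta)=\inf_{s,\hat\beta}\ \sup_{\beta^*\in\Theta}\E\|X(\hat\beta-\beta^*)\|_2^2,
\]
where the infimum runs over all $s>0$ and all convex rules. We define $\Ro(\Theta)$ in the same way with ordered rules.
\end{definit}

Let $U$ be a linear subspace of $\R^p$, for instance the set of all $\beta$ such that $F\beta$ vanishes outside a given support. Let $V=XU$ have dimension $k\ge1$, and let $P$ be the orthogonal projector on $V$. The least squares fit $PY$ has risk $\sigma^2k$ on $U$.

\subsection{Risk inequalities}

\noindent{\bf Assumption $B(m,\kappa)$} for an integer $1\le m\le p$ and $0<\kappa\le1$:
\[
\kappa\|a\|_2^2\le\|Xa\|_2^2\le\kappa^{-1}\|a\|_2^2\quad\text{if }\|a\|_0\le m,
\qquad\text{and}\qquad
\max_{j}\|Px_j\|_2^2\le\frac{k}{\kappa m}.
\]
The first part is a usual condition for the success of $\ell_1$ methods. The second part says that no column is close to the signal space.

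\begin{thm}\label{thlow}
Under Assumption $B(m,\kappa)$, there is $c(\kappa)>0$, depending only on $\kappa$, such that
\[
\Rc(U)\ge c(\kappa)\,\sigma^2\frac{\sqrt{mk}}{\log(ep)}.
\]
\end{thm}

\begin{rmq}
The theorem allows $p\gg n$. Let the columns be independent and uniform on the sphere, with $\log p\ll n\le p$, and let $V\subset\R^n$ be fixed. Standard concentration bounds \cite{Ver} give $B(m,\kappa)$ with high probability, for an absolute $\kappa$ and $m$ of order $n/\log p$. The lower bound is then of order $\sigma^2\sqrt{nk}/(\log p)^{3/2}$.
\end{rmq}

For orthogonal designs, the square root is the right order, even with an unknown support. The next result applies for example to the Hadamard and cosine bases.

\begin{thm}\label{thsparse}
Let $X=I_p$, and let $F$ be an orthogonal matrix with $\max_{i,j}|F_{ij}|\le\sqrt{2/p}$. There are absolute constants $c,C>0$ such that, for $1\le k\le p$,
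\[
c\,\sigma^2\frac{\sqrt{pk}}{\log(ep)}\le\Rc\big(\{\beta:\|F\beta\|_0\le k\}\big)\le C\sigma^2\sqrt{pk}\,\log(ep).
\]
For a suitable $s$, the upper bound holds for every minimizer on $\DC(s)$ of the norm
\[
N(\beta)=\min_{a\in\R^p}\big\{\|\beta-a\|_2+\lambda\|Fa\|_1\big\},\qquad\lambda=8\sqrt{\log(ep)/p}.
\]
\end{thm}

By comparison, soft thresholding of $FY$ has risk $O(\sigma^2k\log(ep))$ on this class. It is the Dantzig Selector with a rotated constraint, so the loss comes from keeping $\DC(s)$.

\subsection{Application to an inverse problem}

We check that the obstruction occurs under the exact assumptions of \cite{AH}. Let $p=kd$ with an integer $d\ge2$. Split $\{1,\dots,p\}$ into blocks $B_1,\dots,B_k$ of size $d$. Let $U_k$ be the space of vectors that are constant on each block, and $\Pi$ the projector on $U_k$.

Take $X'X=a(I_p+\Pi)$ with $a=d/(d+1)$. This matrix has unit diagonal and eigenvalues $a$ and $2a$, and $F=(I_p+d\,\Pi)^{-1}$ is a positive function of it. Since $X'XF^{-1}\succeq I_p/2$, Assumption $A(2)$ of \cite{AH} holds. If $\|F\beta^*\|_0\le k$, their Theorem 1 gives, for the Generalized Dantzig Selector and with probability at least $1-\alpha$,
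\[
(\hat\beta-\beta^*)'G(\hat\beta-\beta^*)\le144\,\sigma^2k\log(p/\alpha).
\]

Now pick $j_i\in B_i$, and let $U$ be spanned by the vectors $v_i=F^{-1}e_{j_i}=e_{j_i}+\mathbf 1_{B_i}$. The vectors $Xv_i$ are orthogonal, $\|Xv_i\|_2^2\ge2ad$, and $X'Xv_i$ is supported by $B_i$ with entries in $[0,4a]$. Hence $\|Px_j\|_2^2\le8/d$ for all $j$, and $B(p,1/8)$ holds. Theorem \ref{thlow} yields
\[
\Rc\big(\{\beta:\|F\beta\|_0\le k\}\big)\ge c\,\sigma^2\sqrt{pk}/\log(ep).
\]
So the bound of \cite{AH} has no general counterpart for the prediction risk, whichever semi-norm is used.

\subsection{Application to piecewise constant signals}

With the same blocks and an orthogonal design, the problem can be solved sharply.

\begin{thm}\label{thexact}
Let $X=I_p$. As $d=p/k\to\infty$, uniformly in $k$,
\[
\Rc(U_k)=\big(2\sqrt2+o(1)\big)\,\sigma^2\frac{\sqrt{pk}}{\log(p/k)}.
\]
This value is attained by every minimizer on $\DC(s)$ of the semi-norm $\min_{v\in U_k}\|\beta-v\|_1$, where $\PP(|\eps_1|>s)=(2d)^{-1/2}$. The lower bound also holds for every $k$-dimensional subspace whose projector has a constant diagonal.
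\end{thm}

The optimal rule amounts to support vector regression in each block, followed by a projection on $\DC(s)$. The efficiency of support vector regression for a location parameter was computed in \cite{SMSM}. The main point here is that no other convex rule does better.

\begin{thm}\label{thord}
Let $X=I_p$. There are absolute constants $c,C>0$ such that, for all $k\ge1$ and all integers $d=p/k\ge2$,
\[
c\,\sigma^2\big(pk^2\log(p/k)\big)^{1/3}\le\Ro(U_k)\le C\sigma^2\big(pk^2\log(p/k)\big)^{1/3}.
\]
\end{thm}

Two ideas in the proof come from Boolean functions. The lower bound adapts the bound on the total influence of a disjunctive normal form by its width \cite[Chapter 4]{OD}. The upper bound adapts Talagrand's random disjunctive normal form \cite{Tal}, which was used in \cite{OW} to approximate the majority function.

\section{Proofs}\label{proofs}

By scaling, we take $\sigma=1$. We write $\|\cdot\|$ for the Euclidean norm, $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. We put $h=X(\hat\beta-\beta^*)$, so that the residual is $\eps-h\in K$. In the lower bounds, $R=\sup_{\beta^*\in U}\E\|h\|^2$, which is finite because $K$ is bounded. The constants $c,C$ may change from line to line. We use the elementary bounds, for $t,x\ge0$,
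\begin{equation}\label{tail}
\bar\Phi(t+x)\le\bar\Phi(t)e^{-tx-x^2/2},\qquad
\bar\Phi(t-x)\ge\bar\Phi(t)(1+tx)\ \text{ if }x\le2t.
\end{equation}

When $X=I_p$, we put $z_j={\rm sign}(\eps_j)(|\eps_j|-s)_+$. This is the point of $[\eps_j-s,\eps_j+s]$ closest to $0$, and $h_j$ lies in this interval. Hence
\begin{equation}\label{soft}
h_jz_j\ge z_j^2,\qquad\text{and moreover}\qquad\E z_1^2\sim4\varphi(s)/s^3\quad(s\to\infty).
\end{equation}
If $\hat\beta$ is the Euclidean projection on $\DC(s)$ of a vector $\beta^*+\Delta$, then $|h_j|\le\max(|\Delta_j|,|z_j|)$, and so
\begin{equation}\label{proj}
\|h\|^2\le\|\Delta\|^2+\|z\|^2.
\end{equation}

\subsection{Proof of Lemma \ref{cell}}

Let $\beta=\hat\beta(y)$ with $y-X\beta\in\Gamma$, and let $y_1\in X\beta+\Gamma$. Then $\beta$ is feasible for $y_1$, with the same active constraints and signs as for $y$. Suppose that some $\beta_1$, feasible for $y_1$, is lexicographically better than $\beta$. By convexity, so is $\beta+t(\beta_1-\beta)$ for $0<t\le1$. For small $t$ this point is feasible for $y$, a contradiction. Thus $X\hat\beta(y_1)=X\beta$, and the level sets of $S$ are exactly the cells.

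Fix one of the finitely many $\Gamma$, and condition on the component of $Y$ orthogonal to its direction. Then $Y$ is Gaussian on an affine space parallel to $\Gamma$. In this space the cells of type $\Gamma$ are open and disjoint, so there are countably many of them. Conditioning further on the cell gives the result. \qed

\subsection{Two information inequalities}

The first lemma is a version of the classical use of the Cram\'er--Rao inequality for minimax bounds \cite{HL}. Let $u_1,\dots,u_k$ be an orthonormal basis of $V$, and put
\[
\mathcal I(\beta^*)=\E\|P\,\E[\eps|S]\|^2=\sum_{i=1}^k\E\big[1-\Var(\langle u_i,\eps\rangle|S)\big].
\]

\begin{lm}\label{info}
For any estimator with values in $\DC(s)$, we have $\sup_{\beta^*\in U}\mathcal I(\beta^*)\,\E\|Ph\|^2\ge k^2$. In particular $R\ge k$.
\end{lm}

\begin{proof}
The map $X\beta^*\mapsto\E Ph$ is a bounded smooth vector field on $V$. Differentiating the Gaussian density shows that its divergence is $\E\langle Ph,\eps\rangle-k$. The mean of this divergence over a cube tends to $0$ as the cube grows, so $\sup_U\E\langle Ph,\eps\rangle\ge k$. As $h$ is a function of $S$, we may replace $\eps$ by $P\,\E[\eps|S]$ and apply the Cauchy--Schwarz inequality. Finally, $\mathcal I\le k$.
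\end{proof}

The second lemma uses the standard formula for the variance of a Gaussian divergence, which remains valid on a polytope for tangent fields.

\begin{lm}\label{field}
Let $\xi$ have a density proportional to $e^{-\|x\|^2/2}$ on a polytope $\Lambda\subset\R^n$ of any dimension. Let $\psi:\R^n\to\R^n$ be smooth and such that, for $x\in\Lambda$, $\psi(x)$ is parallel to the smallest face containing $x$. Then, for any unit vector $u$,
\[
1-\Var\langle u,\xi\rangle\le\E\|u-\psi(\xi)\|^2+\E\|\nabla\psi(\xi)\|_{HS}^2,
\]
where $\|\nabla\psi\|_{HS}$ is the Hilbert--Schmidt norm of the Jacobian matrix.
\end{lm}

\begin{proof}
If $\Lambda$ is a point, then $\psi(\xi)=0$ and the claim is clear. Otherwise, use orthonormal coordinates on the affine hull of $\Lambda$, centered at its point closest to $0$. Restricting $\nabla\psi$ to this space does not increase its norm.

Put $\delta\psi=\langle x,\psi\rangle-{\rm div}\,\psi$. As $\psi$ is tangent to the facets, integration by parts gives $\E[f\,\delta\psi]=\E\langle\nabla f,\psi\rangle$ for smooth $f$. Thus $\E\,\delta\psi=0$ and ${\rm Cov}(\langle u,\xi\rangle,\delta\psi)=\E\langle u,\psi\rangle$. Direct differentiation gives
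\[
\langle\nabla\delta\psi,\psi\rangle=\|\psi\|^2+{\rm tr}\big[(\nabla\psi)^2\big]+\delta\big((\nabla\psi)\psi\big).
\]
The facets are flat, so $(\nabla\psi)\psi$ is also tangent to them, and the last term has mean $0$. Hence $\E(\delta\psi)^2\le\E\|\psi\|^2+\E\|\nabla\psi\|_{HS}^2$. We conclude with $\Var\langle u,\xi\rangle\ge2\,{\rm Cov}(\langle u,\xi\rangle,\delta\psi)-\Var(\delta\psi)$.
\end{proof}

\subsection{Proof of Theorem \ref{thlow}}

Put $L=\log(ep)$ and $\eta=L^{-1/2}$. In this proof, the constants depend on $\kappa$. Since $R\ge k$, the result is immediate if $k>m$ or $m<8L^2/\kappa$. It is also immediate if $k\le m$ and $R>\kappa m/(4L)$. So we assume that
\begin{equation}\label{regime}
m\ge8L^2/\kappa\qquad\text{and}\qquad R\le\kappa m/(4L).
\end{equation}
For $r\in\R^n$, we describe the nearly active constraints by
\[
J(r)=\{j:|\langle x_j,r\rangle|>s-\eta\},\qquad Q(r)=\#\{j:|\langle x_j,r\rangle|>s-2\eta\}.
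\]

\noindent{\bf Step 1.} We prove that
\begin{equation}\label{step1}
\mathcal I(\beta^*)\le\frac{CkL}{m}\,\E\min\big(Q(\eps-h),m\big).
\end{equation}
Choose a smooth $\omega:\R\to[0,1]$ with $|\omega'|\le2/\eta$, equal to $1$ for $|t|\ge s$ and to $0$ for $|t|\le s-\eta$ (take $\omega=1$ if $s<\eta$). Given $r$, let $T$ be a random set that contains each $j$ independently with probability $\omega(\langle x_j,r\rangle)$. Let $P_T$ be the projector on the span of $(x_j)_{j\in T}$. For a unit vector $u$, put
\[
\psi_0(r)=\E_T(u-P_Tu).
\]
This field is a polynomial in the $\omega(\langle x_j,r\rangle)$, so it is smooth. It has norm at most $1$, and it is orthogonal to $x_j$ whenever $|\langle x_j,r\rangle|=s$.

Suppose that $J=J(r)$ has at most $m$ elements. Since $T\subset J$, we have $\|u-\psi_0\|\le\|P_Ju\|$. Moreover,
\[
\nabla\psi_0=-\sum_{j\in J}\omega'(\langle x_j,r\rangle)\,(\E_Tv_j)\,x_j',
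\qquad v_j=(P_{T\cup\{j\}}-P_{T\setminus\{j\}})u.
\]
Here $v_j$ is the projection of $u$ on $\tilde x_j=x_j-P_{T\setminus\{j\}}x_j$, and $\kappa\le\|\tilde x_j\|^2\le1$.
\begin{itemize}
\item For $j\in J\setminus T$, we have $\|v_j\|^2\le\kappa^{-1}\langle x_j,(P_J-P_T)u\rangle^2$. These terms sum to at most $\kappa^{-2}\|P_Ju\|^2$.
\item Write $P_Tu=\sum_{j\in T}\gamma_jx_j$. For $j\in T$, we have $v_j=\gamma_j\tilde x_j$. The terms $\|v_j\|^2$ sum to at most $\|\gamma\|^2\le\kappa^{-1}\|P_Ju\|^2$.
\end{itemize}
Jensen's inequality and the upper eigenvalue bound give $\|\nabla\psi_0\|_{HS}^2\le8L\kappa^{-3}\|P_Ju\|^2$. We also have
\[
\sum_{i=1}^k\|P_Ju_i\|^2\le\frac1\kappa\sum_{j\in J}\|Px_j\|^2\le\frac{k|J|}{\kappa^2m}.
\]

It remains to cut off the points where $|J|>m$. The columns have unit norm, so the sets $\{|J|>m\}$ and $\{Q\le m\}$ are at distance at least $\eta$. By smoothing a function of the distance, we find a smooth $\chi:\R^n\to[0,1]$ with $\|\nabla\chi\|\le2/\eta$, equal to $0$ near the first set and to $1$ near the second. The field $\psi=\chi\psi_0$ satisfies
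\[
\|u-\psi\|^2+\|\nabla\psi\|_{HS}^2\le CL\big(\|P_Ju\|^2\,\I(|J|\le m)+\I(Q>m)\big).
\]
The sum of the right-hand side over $u=u_1,\dots,u_k$ is at most $CkL\min(Q,m)/m$. By Lemma \ref{cell}, given $S$, the noise is a standard Gaussian vector restricted to $h+\Gamma$. Lemma \ref{field}, applied to $x\mapsto\psi(x-h)$, now proves \eqref{step1}.

\medskip
\noindent{\bf Step 2.} We prove that $\E\min(Q(\eps-h),m)\le CLR$. Put
\[
M(v)=\#\{j:|\langle x_j,v\rangle|>\eta\},\qquad Z(t)=\#\{j:|\langle x_j,\eps\rangle|>t\}.
\]
The upper eigenvalue bound gives $\min(M(v),m)\le L\|v\|^2/\kappa$. Since $Q(\eps-h)\le Z(s-3\eta)+M(h)$, it is enough to bound $\E Z(s-3\eta)$.

Let $v$ be $\eps$ minus its Euclidean projection on $K$. Then $Z(s+\eta)\le M(v)$, $\|v\|\le\|h\|$, and $\|v\|$ is a $1$-Lipschitz function of $\eps$. By \eqref{regime} and Gaussian concentration,
\[
\PP(\|v\|^2\ge\kappa m/L)\le e^{-\kappa m/(8L)}\le1/p.
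\]
Outside this event, $M(v)\le L\|v\|^2/\kappa$. Therefore
\[
2p\bar\Phi(s+\eta)=\E Z(s+\eta)\le LR/\kappa+1.
\]
If $s-3\eta\ge\sqrt{2L}$, then $\E Z(s-3\eta)\le1$. Otherwise, the inequality $\varphi(t)/\bar\Phi(t)\le1+t_+$ gives $\bar\Phi(s-3\eta)\le C\bar\Phi(s+\eta)$. As $R\ge1$, we get $\E Z(s-3\eta)\le CLR$ in both cases.

\medskip
\noindent{\bf Step 3.} The two steps give $\mathcal I\le CkL^2R/m$ on $U$. Lemma \ref{info} then yields $k^2\le CkL^2R^2/m$. \qed

\subsection{Proof of Theorem \ref{thsparse}}

The span of $k$ rows of $F$ satisfies $B(p,1/2)$, so the lower bound follows from Theorem \ref{thlow}.

For the upper bound, put $L=\log(ep)$ and $q=L\sqrt{k/p}$. We always have $\|h\|\le\|\eps\|+s\sqrt p$. If $q>1/256$, the choice $s=1$ gives a risk at most $4p\le CL\sqrt{pk}$. Otherwise, define $s$ by $\bar\Phi(s)=q$. Then $s\le\sqrt{2L}$, $pq\ge1$ and $\lambda^2k\le q/4$. By \eqref{tail}, $\E\|z\|^2\le4pq$ and $\E\|z\|^4\le C(pq)^2$.

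\medskip
\noindent{\bf Step 1.} Any minimizer $\hat\beta$ is the Euclidean projection on $\DC(s)$ of a vector $\beta^*+\hat\Delta$, where $\hat\Delta$ minimizes the convex function
\[
\Psi(\Delta)={\rm dist}(\eps-\Delta,K)+\lambda\|F(\beta^*+\Delta)\|_1.
\]
Let $\Omega=\{\|Fz\|_\infty\le\lambda\|z\|/2\}$. Hoeffding's inequality for the signs of the $z_j$ gives $\PP(\Omega^c)\le2pe^{-\lambda^2p/16}\le p^{-3}$. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes $O(1)$ to the risk.

On $\Omega$, convexity gives ${\rm dist}(\eps-\Delta,K)\ge\|z\|-\lambda\|F\Delta\|_1/2$. Splitting $F\Delta$ along the support of $F\beta^*$, we see that $\Psi(\Delta)\le\Psi(0)$ implies
\[
\|F\Delta\|_1\le4\sqrt k\|\Delta\|,\qquad{\rm dist}(\eps-\Delta,K)\le\|z\|+\lambda\sqrt k\|\Delta\|.
\]
For such a $\Delta$, it follows that
\begin{equation}\label{breg}
D(\Delta):=\tfrac12{\rm dist}(\eps-\Delta,K)^2-\tfrac12\|z\|^2+\langle z,\Delta\rangle
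\le3\lambda\sqrt k\|z\|\|\Delta\|+\tfrac q8\|\Delta\|^2.
\end{equation}

\noindent{\bf Step 2.} We have $D(\Delta)=\sum_jD_j$, where $D_j$ is the first-order Taylor remainder of $y\mapsto\frac12(|y|-s)_+^2$ between $\eps_j$ and $\eps_j-\Delta_j$. The second derivative of this function is $\I(|y|>s)$. Hence $D_j\ge\frac12(|\Delta_j|-2s)_+^2$, and $D_j=\frac12\Delta_j^2$ if $|\eps_j|>s$ and $\eps_j\Delta_j\le0$. Put $\xi_j^\pm=\I(\pm\eps_j>s)$ and $f(x)=\min(x_+,4s)^2$. Adding the two bounds, we obtain
\[
4D(\Delta)\ge\sum_j\big[\xi_j^+f(-\Delta_j)+\xi_j^-f(\Delta_j)\big]+\frac14\sum_j\Delta_j^2\,\I(|\Delta_j|>4s).
\]
Fix $\rho>0$ and let $\mathcal B=\{\Delta:\|F\Delta\|_1\le4\sqrt k\rho\}$. On $\mathcal B$, we thus have $4D(\Delta)\ge q\|\Delta\|^2-W^+-W^-$, where
\[
W^\pm=\sup_{\Delta\in\mathcal B}\Big|\sum_j(\xi_j^\pm-q)f(\Delta_j)\Big|.
\]
The function $f$ is $8s$-Lipschitz and $f(0)=0$. Let $\zeta_j$ be independent random signs. The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT} give
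\[
\|W^\pm\|_{L^4}\le32s\,\Big\|\sup_{\Delta\in\mathcal B}\Big|\sum_j\zeta_j\xi_j^\pm\Delta_j\Big|\Big\|_{L^4}\le Cs\sqrt k\rho\sqrt{qL}.
\]
For the last inequality, note that given $\xi^\pm$, the $p$ coordinates of $F(\zeta_j\xi_j^\pm)_j$ are sub-Gaussian with variance factor $2\sum_j\xi_j^\pm/p$.

\medskip
\noindent{\bf Step 3.} Suppose that $\Omega$ holds and $\|\hat\Delta\|\ge\rho$. By convexity, $\Delta=\rho\hat\Delta/\|\hat\Delta\|$ satisfies $\Psi(\Delta)\le\Psi(0)$. Inequality \eqref{breg} and Step 2 then give
\[
q\rho^2/2\le W^++W^-+12\lambda\sqrt k\|z\|\rho.
\]
The right-hand side has $L^4$ norm at most $C\rho L\sqrt{kq}$. Hence $\PP(\Omega,\|\hat\Delta\|\ge\rho)\le(CkL^2/(q\rho^2))^2$. Integrating in $\rho$ and using \eqref{proj}, we bound the risk by $C(kL^2/q+pq)\le CL\sqrt{pk}$. \qed

\subsection{Proof of Theorem \ref{thexact}}

Put $\ell=\log d$ and $\nu=k\sqrt d/\ell$.

\medskip
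\noindent{\bf Proof of the lower bound.} Consider any sequence of problems and convex rules with $P_{jj}=1/d$ for all $j$, and $d\to\infty$. We may assume that $R=O(\nu)$. Let $R_0=\E\|z\|^2$. By \eqref{soft}, $R_0\le R$, and so $s^2\ge(1-o(1))\ell$.

\medskip
\noindent{\bf Step 1.} The $z_j$ are i.i.d.\ and centered, so $\E\|Pz\|^2=R_0/d$. By \eqref{soft},
\[
R_0\le\E\langle h,z\rangle\le\sqrt{R_0}\Big(\sqrt{\E\|h-Ph\|^2}+\sqrt{R/d}\Big).
\]
Thus $\E\|h-Ph\|^2\ge R_0-2R/\sqrt d$, and
\begin{equation}\label{split}
R\ge R_0+\sup_{\beta^*\in U}\E\|Ph\|^2-o(\nu).
\end{equation}

\noindent{\bf Step 2.} The cells are boxes. By Lemma \ref{cell}, the $\eps_j$ are independent given $S$. Each one is fixed if constraint $j$ is active, and is otherwise a standard normal variable truncated to $(h_j-s,h_j+s)$. Consequently,
\[
d\,\mathcal I(\beta^*)=\sum_j\E[1-\Var(\eps_j|S)].
\]
Put $a=\ell^{-3/4}$ and $t=s-a$. We distinguish three cases.
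\begin{itemize}
\item The indices with $|h_j|>a$ contribute at most $R/a^2=o(\ell^2\nu)$.
\item An active index with $|h_j|\le a$ has $|\eps_j|\ge t$. These indices contribute at most $2p\bar\Phi(t)=o(pt\varphi(t))$.
\item For the other indices, the interval is $(-t_1,t_2)$ with $t_1,t_2\ge t$. If $\pi$ denotes its Gaussian measure, then
\[
1-\Var(\eps_j|S)=\frac{t_1\varphi(t_1)+t_2\varphi(t_2)}{\pi}+\frac{(\varphi(t_1)-\varphi(t_2))^2}{\pi^2}\le(2+o(1))\,t\varphi(t).
\]
\end{itemize}
Passing to a subsequence, we may assume that $s^2/\ell$ has a limit in $[1,\infty]$. If this limit is $1$, then $sa\to0$ and \eqref{soft} gives $2pt\varphi(t)\sim\ell^2R_0/2$. If it is larger, then $pt\varphi(t)=o(p/\sqrt d)=o(\ell\nu)$. In both cases, uniformly on $U$,
\[
d\,\mathcal I(\beta^*)\le\ell^2\big(R_0/2+o(\nu)\big).
\]
Put $x=R_0/\nu$. Since $k^2d/\ell^2=\nu^2$, Lemma \ref{info} and \eqref{split} give
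\[
\frac R\nu\ge x+\frac1{x/2+o(1)}-o(1)\ge2\sqrt2-o(1).
\]

\noindent{\bf Proof of the upper bound.} Put $w=2d\bar\Phi(s)=\sqrt{d/2}$. We have $s^2\sim\ell$, and $\E\|z\|^2\sim2kw/s^2\sim\sqrt2\,\nu$ by \eqref{soft}. Any minimizer $\hat\beta$ is the Euclidean projection on $\DC(s)$ of a vector $\beta^*+\Delta$ with $\Delta\in U_k$, where the value $\tau$ of $\Delta$ on a block $B$ minimizes $\sum_{j\in B}(|\eps_j-\tau|-s)_+$. Since $kd/(s^2w)\sim\sqrt2\,\nu$, it is enough by \eqref{proj} to prove that $s^2w\,\E\tau^2\le1+o(1)$.

Let $x=y/(s\sqrt w)$ with $y>0$. If $\tau>x$, the right derivative of the criterion at $x$ is non-positive. This is the event
\[
A_y=\Big\{\#\{j\in B:\eps_j\le x-s\}\le\#\{j\in B:\eps_j>x+s\}\Big\}.
\]
By symmetry, $\PP(|\tau|>x)\le2\PP(A_y)$. For fixed $y$, the difference of the two counts is a sum of bounded i.i.d.\ variables, with mean $\sim y\sqrt w$ and variance $\sim w\to\infty$. So $\PP(A_y)\to\bar\Phi(y)$.

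We now dominate these probabilities, for $d$ large. If $x\le2s$, Chernoff's bound and \eqref{tail} give
\begin{align*}
\PP(A_y)&\le\exp\Big[-d\Big(\sqrt{\bar\Phi(s-x)}-\sqrt{\bar\Phi(s+x)}\Big)^2\Big]\\
&\le\exp\Big[-\frac w2\big(\sqrt{1+sx}-1\big)^2\Big]\le e^{-c\min(y,y^2)}.
\end{align*}
If $x>2s$, then on $A_y$ at least half of the $\eps_j$ in the block exceed $x/2$. Hence $\PP(A_y)\le(4\bar\Phi(x/2))^{d/2}\le e^{-dx^2/16}\le e^{-y^2}$. By dominated convergence,
\[
\limsup s^2w\,\E\tau^2\le\int_0^\infty4y\bar\Phi(y)\,dy=1.
\]
This ends the proof. \qed

\subsection{Proof of Theorem \ref{thord}}

We have $k\le\Ro(U_k)\le4p$, by Lemma \ref{info} and the choice $s=1$. So we may assume that $d$ is larger than an absolute constant. Put $\ell=\log d$.

\medskip
\noindent{\bf Proof of the lower bound.} Let $r=R/k$, and assume that $r\le(d\ell)^{1/3}$. By \eqref{soft}, $\E z_1^2\le r/d$, so $s^2\ge(4/3-o(1))\ell$. With $t=\sqrt\ell$, this gives $s-t\ge t/7$. Write $\beta^*=\sum_i\theta_iu_i$ with $u_i=\mathbf 1_{B_i}/\sqrt d$, and put
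\[
f_i=\I(\langle u_i,\hat\beta\rangle>0),\qquad r_i(\theta)=\sum_{j\in B_i}\E h_j^2.
\]

\noindent{\bf Step 1.} We prove that
\begin{equation}\label{infl}
\Big|\frac{\partial\,\E f_i}{\partial\theta_i}\Big|=\Big|\frac1{\sqrt d}\sum_{j\in B_i}\E[f_i\eps_j]\Big|\le d^{-1/5}+\frac{49\,r_i(\theta)}{\sqrt{d\ell}}.
\end{equation}
The variables $\eps_j\I(|\eps_j|>t)$ are independent and centered. By the Cauchy--Schwarz inequality, they contribute at most $(\E[\eps_1^2\I(|\eps_1|>t)])^{1/2}\le d^{-1/5}$.

Let $Y^j$ be obtained from $Y$ by changing the sign of $\eps_j$. It has the same law as $Y$. Suppose that $|\eps_j|\le t$, and that $|h_j|\le s-t$ for both $Y$ and $Y^j$. Then each of the two estimates is feasible for the other data vector. Each is the least element of its feasible set, so they are equal. Therefore
\begin{align*}
\big|\E[f_i\eps_j\I(|\eps_j|\le t)]\big|
&=\tfrac12\big|\E[(f_i(Y)-f_i(Y^j))\eps_j\I(|\eps_j|\le t)]\big|\\
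&\le t\,\PP(|h_j|>s-t)\le49\,\E h_j^2/t.
\end{align*}
Summing over $j\in B_i$ gives \eqref{infl}.

\medskip
\noindent{\bf Step 2.} Let $\rho=\sqrt{8r}$. By Markov's inequality, $\E f_i\ge1-r_i/\rho^2$ if $\theta_i\ge\rho$, and $\E f_i\le r_i/\rho^2$ if $\theta_i\le-\rho$. Fix the other coordinates of $\theta$, and let $\bar r_i$ be the mean of $r_i$ over $\theta_i\in[-2\rho,2\rho]$. Comparing the means of $\E f_i$ over $[\rho,2\rho]$ and $[-2\rho,-\rho]$, and using \eqref{infl}, we get
\[
1-4\bar r_i/\rho^2\le4\rho\big(d^{-1/5}+49\bar r_i/\sqrt{d\ell}\big).
\]
We average over the other coordinates in $[-2\rho,2\rho]$, and over $i$. As $\sum_ir_i\le kr$, we obtain
\[
1/2\le4\rho\big(d^{-1/5}+49r/\sqrt{d\ell}\big).
\]
Since $\rho d^{-1/5}\to0$, this implies $r^{3/2}\ge c\sqrt{d\ell}$.

\medskip
\noindent{\bf Proof of the upper bound.} The set $\DC(s)$ is a product over the blocks, and orders on the blocks can be combined lexicographically. So we may take $k=1$ and $\beta^*=\theta^*\mathbf 1$. Define $q,t,w,s$ by
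\[
q=1/\lceil d^{1/4}\rceil,\qquad\bar\Phi(t)=q,\qquad w=\lceil(d/\ell^2)^{1/3}\rceil,\qquad s=6\sqrt\ell.
\]
Then $t^2\sim\ell/2$ and, for $d$ large, $w^2\le dq$.

\medskip
\noindent{\bf Step 1.} Draw $q^{-w}$ independent sets $T_i$. Each one consists of the values of $w$ independent uniform draws in $\{1,\dots,d\}$. We order $\R^d$ as follows. First come the \emph{candidates}
\[
\theta\mathbf 1+(s+t)\mathbf 1_{T_i},\qquad\theta\in\R,
\]
by decreasing $\theta$, and then by the smallest index $i$ that represents them. Next come the other vectors, by increasing Euclidean norm and then lexicographically. By compactness, every closed cube has a least element, so this defines an ordered rule.

Put $M=\max_i\min_{j\in T_i}\eps_j$ and $\Omega=\{|M-t|\le1/t,\ \|\eps\|_\infty\le s/2\}$. The constraints on $T_i$ show that every feasible candidate has $\theta-\theta^*\le M-t$. On $\Omega$, the candidate with $\theta-\theta^*=M-t$ and a maximizing set $T_i$ is feasible. Indeed, its residual is $\eps_j-M-s\in[-s,0]$ on $T_i$, and $\eps_j-(M-t)\in[-s,s]$ elsewhere. Hence
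\begin{equation}\label{lossord}
\|h\|^2\le\big[2d(M-t)^2+2w(s+t)^2\big]\I(\Omega)+(\|\eps\|+s\sqrt d)^2\,\I(\Omega^c).
\end{equation}

\noindent{\bf Step 2.} We control $M$ under the joint law of $\eps$ and the $T_i$. Let $0\le x\le1/t$. Each draw within a set repeats an earlier index with probability at most $w/d$. The union bound and \eqref{tail} thus give
\[
\PP(M>t+x)\le q^{-w}(qe^{-tx}+w/d)^w\le(e^{-tx}+1/w)^w\le Ce^{-wtx}.
\]
Next, let $\hat q$ be the fraction of the $\eps_j$ that exceed $t-x$. Its mean is at least $q(1+tx)$ by \eqref{tail}, so Chernoff's bound gives
\[
\PP\big(\hat q\le q(1+tx/2)\big)\le e^{-dq(tx)^2/16}\le e^{-(wtx)^2/16}.
\]
Outside this event,
\[
\PP(M\le t-x\,|\,\eps)=(1-\hat q^{\,w})^{q^{-w}}\le e^{-(1+tx/2)^w}\le e^{-wtx/2}.
\]
Altogether, $\PP(|M-t|>x)\le Ce^{-cwtx}$ for $0\le x\le1/t$. It follows that $\E[(M-t)^2\I(\Omega)]\le C/(wt)^2$ and $\PP(\Omega^c)\le Ce^{-cw}+d^{-3}$.

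The right-hand side of \eqref{lossord} therefore has mean at most
\[
C\Big(\frac d{w^2\ell}+w\ell\Big)\le C(d\ell)^{1/3}.
\]
It does not depend on $\theta^*$. So one realization of the sets $T_i$ gives a deterministic order that satisfies this bound for every $\theta^*$. \qed

\end{document}
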